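# A short proof of the unifying theorem for Newton's method on spaces with a convergence structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the semilocal convergence theorem of Argyros and Hilout (2011, Theorem 3.1) for Newton's method, including uniqueness and the error bounds. The theorem assumes an order convex majorant $L$ with $L(a)\le a$ and $L'(a)^na\to0$. As in the original proof, the infimum defining the generalized norm is taken to be attained, and we show that this is necessary. We combine the operator and its majorant into one increasing map on a product space. The proof then consists of one tangent inequality and one contraction lemma, used twice.

*Keywords:* Newton's method; Banach space; convergence structure; order convexity; fixed point

## 1. Introduction

This note concerns Newton's method (NM) for an equation

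$$F(x)=0 \tag{1.1}$$

in a Banach space. There are two classical ways to prove that (NM) converges from a given starting point. One compares the norms of the steps with a scalar sequence, as Kantorovich did. The other uses a partial order and convexity [8,11].

Meyer [7] covered both by introducing spaces with a convergence structure. Argyros and Hilout [3, Theorem 3.1] sharpened his error bounds by means of a second majorant $L_0$; see [1,2] for related work. Their proof is the simplest earlier one known to us. It combines an induction on Taylor residuals with three auxiliary convergence results from [6,7]: one for the fixed point of the majorant $L$, one for the Neumann series defining a Newton step, and one for the modified Newton method, which gives uniqueness.

We work instead with the single map $\Phi(x,p)=(x-F(x),L(p))$. The hypotheses make $\Phi$ increasing and give it, at each point, an increasing affine minorant. One lemma, applied to $\Phi$ and to this minorant, replaces the three auxiliary results. The Newton iterates, paired with their majorants, then lie between the iterates of $\Phi$ and its fixed point.

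Several ingredients are borrowed. The order on the product space is Meyer's, and the sequence $\Phi^n(0)$ occurs in his uniqueness argument. (We know [6,7] through the account in [3].) Trapping Newton iterates between fixed point iterates and their limit is an idea from the monotone theory. The version closest to ours is that of Esparza, Kiefer and Luttenberger [4, Proposition 4.2] for positive polynomial systems, which builds on [5]. Our Lemma 3.4 is a variant of the contraction principle with an operator as Lipschitz constant [10], imposed only on comparable points as in [9]. Our contribution is to reduce the general theorem to this monotone scheme. No result from these works is used in the proof.

Section 2 fixes the notation, and Section 3 contains the theorem and its proof. Section 4 relates it to the second convergence result of [3]. Section 5 gives two special cases.

## 2. Preliminaries

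We recall the setting of [3,7].

**Definition 2.1.** A *Banach space with a convergence structure* is a triple $(\mathcal X,\mathcal V,\mathcal W)$ with the following properties.

1. $\mathcal X$ and $\mathcal V$ are real Banach spaces. The space $\mathcal V$ is ordered by a closed convex cone $\mathcal C$, and $0\le p\le q$ implies $\|p\|\le\|q\|$.
2. $\mathcal W$ is a closed convex cone with $\{0\}\times\mathcal C\subset\mathcal W\subset\mathcal X\times\mathcal C$.
3. Whenever the set $\{p:(x,p)\in\mathcal W\}$ is nonempty, it has a least element $|x|$, and $\|x\|\le\big\||x|\big\|$.

The generalized norm $|x|$ is also written $/x/$ in [3]. For $a\in\mathcal C$, put $U(a)=\{x:(x,a)\in\mathcal W\}$.

We give $\mathcal X\times\mathcal V$ the maximum norm, put $\pi(x,p)=p$, and write $z\preceq w$ when $w-z\in\mathcal W$. Thus $(x,p)\preceq(y,q)$ means that $|y-x|$ is defined and at most $q-p$. It follows from the definition that

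$$z\in\mathcal W,\quad \pi z\le q\quad\Longrightarrow\quad\|z\|\le\|q\|. \tag{2.1}$$

**Definition 2.2.** For bounded linear operators on $\mathcal V$, the relation $K\le K'$ means $Kc\le K'c$ for all $c\in\mathcal C$. A $C^1$ map $L$ is *order convex* on $[0,a]$ if $L'(p)\le L'(q)$ whenever $0\le p\le q\le a$. The set of *bounds* of a bounded linear operator $A$ on $\mathcal X$ is

$$B(A)=\{K\ge0:\ (Ah,Kc)\in\mathcal W\text{ for all }(h,c)\in\mathcal W\}.$$

By property 2, $B(A)+B(A')\subset B(A+A')$, and every operator larger than a bound of $A$ is a bound of $A$.

**Definition 2.3.** We write $A^\star y=\sum_{j\ge0}(I-A)^jy$ and $L^\infty(0)=\lim_nL^n(0)$ when these limits exist.

## 3. Semilocal convergence of (NM)

The starting point is normalized to $0$. An equation $G(u)=0$ with initial guess $u_0$ is put in this form by choosing an approximate inverse $A$ of $G'(u_0)$ and setting

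$$F(x)=AG(u_0+x). \tag{3.1}$$

**Theorem 3.1** ([3, Theorem 3.1]). *Let $(\mathcal X,\mathcal V,\mathcal W)$ be as in Definition 2.1 and let $a\in\mathcal C$. Let $F:\mathcal X_F\to\mathcal X$, $L:\mathcal V_L\to\mathcal V$ and $L_0:\mathcal V_{L_0}\to\mathcal V$ be $C^1$ maps, where $\mathcal X_F\subset\mathcal X$ and $\mathcal V_L\subset\mathcal V_{L_0}\subset\mathcal V$. Suppose that*

$$U(a)\subset\mathcal X_F,\qquad[0,a]\subset\mathcal V_L, \tag{3.2}$$

*that $L$ is order convex and $L_0'\le L'$ on $[0,a]$, and that*

$$L'(|x|+|y|)-L'(|x|)\in B\big(F'(x)-F'(x+y)\big)\quad\text{for }x,y\in U(a),\ |x|+|y|\le a, \tag{3.3}$$

$$L_0'(|x|)-L_0'(0)\in B\big(F'(0)-F'(x)\big)\quad\text{for }x\in U(a), \tag{3.4}$$

$$L_0'(0)\in B\big(I-F'(0)\big),\qquad(-F(0),L(0))\in\mathcal W, \tag{3.5}$$

$$L(a)\le a, \tag{3.6}$$

$$L'(a)^na\to0. \tag{3.7}$$

*Then $F$ has exactly one zero $x^\star$ in $U(a)$. The limit $b=L^\infty(0)$ exists and is the only fixed point of $L$ in $[0,a]$. The sequences*

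$$x_0=0,\qquad x_{n+1}=x_n+F'(x_n)^\star(-F(x_n)), \tag{3.8}$$

$$d_0=0,\qquad d_{n+1}=L(d_n)+L_0'(|x_n|)c_n,\qquad c_n=|x_{n+1}-x_n| \tag{3.9}$$

*are well defined, with $x_n\in U(a)$. The pairs $(x_n,d_n)$ lie in $\mathcal W$, increase, and converge to $(x^\star,b)$. For all $n\ge0$,*

$$|x_{n+1}-x_n|\le d_{n+1}-d_n,\qquad|x^\star-x_n|\le b-d_n\le L'(a)^na. \tag{3.10}$$

**Remark 3.2.** (a) In [3], $L_0$ is also assumed to be order convex. We do not need this.

(b) The second estimate is printed in [3] as $|x_{n+1}-x^\star|\le b-d_n$. The sign is immaterial when $|-x|=|x|$. In general the difference must be read as $x^\star-x_{n+1}$, since in Example 5.2 below only positive vectors have a generalized norm. Our bound implies theirs, because $d_n\le d_{n+1}$.

(c) In [3], $|x|$ is introduced as an infimum, and the proofs use $(x,|x|)\in\mathcal W$. Definition 2.1 makes this explicit, and the theorem fails without it. To see this, let $\mathcal X=\mathbb R$, let $\mathcal V$ be the space of convergent sequences with the supremum norm and the usual order, and put

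$$\mathcal W=\{(x,p):p\ge0,\ \pm x\le\min(p_1,\lim p)\}.$$

For $x\ge0$, the infimum belonging to $\pm x$ is $(x,0,0,\dots)$. Take $F(x)=x/2-1$, $L(p)=L_0(p)=(1+\frac12\lim p)\mathbf 1$ and $a=2\cdot\mathbf 1$, where $\mathbf 1=(1,1,\dots)$. All the other hypotheses hold. However, $c_0=(2,0,0,\dots)$ and $d_1=\mathbf 1$, so $c_0\not\le d_1-d_0$.

For the proof we need two lemmas, both under the hypotheses of the theorem. Put $M=L'(a)$, so that $M\ge L_0'(0)\ge0$. Define the closed convex sets

$$Q=\{z\in\mathcal W:\pi z\le a\},\qquad Q_z=\{w\in Q:z\preceq w\}.$$

For $z=(x,p)\in Q$, define

$$\Phi(x,p)=\big(x-F(x),\ L(p)\big),$$

$$T_z(y,q)=\big(y-F(x)-F'(x)(y-x),\ \ L(p)+L_0'(|x|)(q-p)\big).$$

The map $T_z$ is affine, and $T_z(z)=\Phi(z)$. Call a continuous map $T$ on a subset of $Q$ *dominated* if

$$v\preceq w\quad\Longrightarrow\quad T(v)\preceq T(w)\quad\text{and}\quad\pi\big(T(w)-T(v)\big)\le M\pi(w-v).$$

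**Lemma 3.3.** *The maps $\Phi$ and $T_z$ $(z\in Q)$ are dominated on $Q$, and*

$$\Phi(z)\preceq T_z(w)\preceq\Phi(w)\qquad\text{for }w\in Q_z. \tag{3.11}$$

**Proof.** Let $z=(x,p)$. Adding the bounds in (3.4) and (3.5) gives $L_0'(|x|)\in B(I-F'(x))$. Also $L_0'(|x|)\le L'(|x|)\le M$. Hence $T_z$ is dominated, and the first inequality in (3.11) follows.

Write $w-z=(h,c)\in\mathcal W$. For $0\le t\le1$,

$$\frac{d}{dt}(\Phi-T_z)\big(z+t(h,c)\big)=\Big(\big[F'(x)-F'(x+th)\big]h,\ \big[L'(p+tc)-L_0'(|x|)\big]c\Big).$$

Since $|x|+|th|\le p+tc\le a$, the second bracket is at least $L'(|x|+|th|)-L'(|x|)$. By (3.3), it is therefore a bound of the first bracket. So the derivative lies in the closed convex cone $\mathcal W$, and so does its integral $\Phi(w)-T_z(w)$. This proves (3.11).

In particular $\Phi$ is increasing. It is dominated because $L(p+c)-L(p)=\int_0^1L'(p+tc)c\,dt\le Mc$. ∎

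**Lemma 3.4.** *Let $z\in Q$ and let $T:Q_z\to Q_z$ be dominated. Then all orbits of $T$ converge to one fixed point in $Q_z$, and*

$$\pi\big(T^k(w)-T^k(z)\big)\le M^ka\qquad\text{for }w\in Q_z,\ k\ge0. \tag{3.12}$$

**Proof.** Since $\pi(w-z)\le a$, induction on $k$ gives $T^k(z)\preceq T^k(w)$ and (3.12). By (2.1) and (3.7),

$$\|T^k(w)-T^k(z)\|\le\|M^ka\|\to0.$$

Taking $w=T^m(z)$ shows that the orbit of $z$ is Cauchy. Its limit lies in $Q_z$, is fixed by continuity, and by the same estimate is the limit of every orbit. ∎

**Proof of Theorem 3.1.** *The zero.* The map $\Phi$ sends $Q=Q_0$ into itself. Indeed, $\Phi(w)\succeq\Phi(0)\succeq0$ by (3.5), and $(0,p)\preceq(0,a)$ gives $L(p)\le L(a)\le a$ for $p\in[0,a]$.

By Lemma 3.4, all orbits of $\Phi$ converge to a fixed point $z^\star=(x^\star,b)\in Q$. Thus $F(x^\star)=0$ and $b=L(b)=L^\infty(0)$. If $y\in U(a)$ is a zero of $F$, the orbit of $(y,a)$ has constant first component, so $y=x^\star$. If $p\in[0,a]$ is fixed by $L$, the orbit of $(0,p)$ has constant second component, so $p=b$.

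*The Newton step.* Suppose that $z_n=(x_n,d_n)$ is defined, lies in $Q$, and satisfies $z_n\preceq\Phi(z_n)$. This holds for $n=0$. By (3.11), the map $T=T_{z_n}$ sends $Q_{z_n}$ into itself, so Lemma 3.4 applies to it. The first component of $T^k(z_n)$ is

$$x_n+\sum_{j<k}\big(I-F'(x_n)\big)^j(-F(x_n)).$$

Hence $x_{n+1}$ is well defined, and the fixed point of $T$ has the form $(x_{n+1},s)\in Q_{z_n}$. So $c_n$ is defined and $d_n+c_n\le s\le a$. Therefore $v=(x_{n+1},d_n+c_n)$ lies in $Q_{z_n}$.

The first component of $T(y,q)$ does not depend on $q$, so $T(v)=(x_{n+1},d_{n+1})=z_{n+1}$. In particular $z_{n+1}\in Q_{z_n}$. This gives $c_n\le d_{n+1}-d_n$, that is, $v\preceq z_{n+1}$. Now (3.11) yields

$$z_n\preceq\Phi(z_n)\preceq z_{n+1}\preceq\Phi(v)\preceq\Phi(z_{n+1}), \tag{3.13}$$

which completes the induction.

*Convergence.* Since $\Phi$ is increasing, (3.13) gives $\Phi^n(0)\preceq z_n\preceq\Phi^k(z_n)$ for all $n$ and $k$. Letting $k\to\infty$, we obtain

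$$\Phi^n(0)\preceq z_n\preceq z^\star. \tag{3.14}$$

The right inequality says that $|x^\star-x_n|\le b-d_n$. The left one, together with (3.12) for $T=\Phi$, $z=0$ and $w=z^\star$, gives $b-d_n\le M^na$. Thus (3.10) holds, and $z_n\to z^\star$ by (2.1) and (3.7). ∎

**Remark 3.5.** Compared with [3], there is no preliminary construction of $b$, no passage from $a$ to $b$, no separate first step, and no substitute for the Banach lemma. The estimates (3.23)–(3.26) of that paper are replaced by the tangent inequality (3.11). Both uniqueness statements come from the same application of Lemma 3.4 as existence. Taking $L_0=L$ gives Meyer's theorem in the form described in [3, Remark 3.5].

## 4. (NM) under the recurrent function conditions

The second convergence result of Argyros and Hilout [3, Theorem 4.3] keeps (3.2)–(3.5). Its further hypotheses include

$$\eta=L_0^\infty(0)\in[0,a],\qquad L(\eta)\le\eta,\qquad L'(\eta)^n\eta\to0. \tag{4.1}$$

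The last two conditions are (3.6) and (3.7) at the point $\eta$. So Theorem 3.1, with $\eta$ in place of $a$, already shows that (NM) is well defined and converges to the unique zero in $U(\eta)$.

The remaining assertions of that result compare $x_n$ with a sequence $t_n$ that begins with $t_0=0$ and $t_1=L_0(0)+L_0'(0)\eta$. They assume that $\alpha\in(0,1)$, that $\eta/(1-\alpha)\le a$, and that certain recurrent functions $\delta$ and $h_1$ are nonnegative [3, (4.14), (4.15)]. Put

$$P=\int_0^1\big[L'(t\eta)-L'(0)\big]dt,\qquad R=\int_0^1\big[L'((1+t\alpha)\eta)-L'(\eta)\big]dt,$$

$$S=\alpha\big[L_0'((1+\alpha)\eta)-L_0'(\eta)\big].$$

Substitution in the definitions of [3] gives $\delta(1,0,\alpha,0,\alpha)=-2R-S$ and $h_1(\alpha)=R-P+S$. The hypotheses, as printed, therefore include

$$2R+S\le0\le R-P+S. \tag{4.2}$$

These inequalities force (NM) to terminate after one step.

**Proposition 4.1.** *Assume the hypotheses of Theorem 3.1, with (4.1) in place of (3.6) and (3.7). Suppose that (4.2) holds for some $\alpha\in(0,1)$ with $\eta/(1-\alpha)\le a$. Then $x_n=x^\star$ for all $n\ge1$, and $|x_1|\le t_1$.*

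**Proof.** By (4.2), $P+R\le0$. By order convexity, $P\ge0$ and $R\ge0$. Hence $P\eta=0$. We have $x_1\in U(\eta)$ and $F'(0)x_1=-F(0)$, so

$$-F(x_1)=\int_0^1\big[F'(0)-F'(tx_1)\big]x_1\,dt.$$

By (3.3), $(-F(x_1),P\eta)\in\mathcal W$. Thus $F(x_1)=0$, and the iteration is stationary from $x_1$ on.

Since $L_0'\le L'$ and $L_0(\eta)=\eta$, we have $L(0)-L_0(0)\le L(\eta)-L_0(\eta)\le0$. Therefore $|x_1|\le d_1=L(0)+L_0'(0)|x_1|\le t_1$. ∎

**Remark 4.2.** Consider any nondecreasing sequence with these $t_0,t_1$ and with an upper bound $t^\star$. By the proposition, $(x_n,t_n)$ increases in $\mathcal W$, $x_n\in U(t^\star)$, and

$$|x_{n+1}-x_n|\le t_{n+1}-t_n,\qquad|x^\star-x_{n+1}|\le t^\star-t_n.$$

These are the remaining conclusions of [3, Theorem 4.3]. We neither use nor prove [3, Lemma 4.2], which concerns the particular sequence $t_n$ chosen there.

## 5. Special cases

The two classical situations correspond to two choices of $\mathcal W$.

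**Example 5.1** (norm estimates). Let $\mathcal V=\mathbb R$ and $\mathcal W=\{(x,p):\|x\|\le p\}$. Let $\eta\ge0$ and $0<\ell_0\le\ell$ satisfy $2\ell\eta<1$. Put $b=(1-\sqrt{1-2\ell\eta})/\ell$ and choose $a\in[b,1/\ell)$. Suppose that $F$ is $C^1$ near $U(a)$, that $F'(0)=I$ and $\|F(0)\|\le\eta$, and that on $U(a)$

$$\|F'(x)-F'(y)\|\le\ell\|x-y\|,\qquad\|F'(x)-I\|\le\ell_0\|x\|.$$

Theorem 3.1 applies with $L(p)=\eta+\ell p^2/2$ and $L_0(p)=\eta+\ell_0p^2/2$. It gives convergence under the strict Kantorovich condition, with $\|x^\star-x_n\|\le b-d_n$, where

$$d_{n+1}=\eta+\tfrac12\ell d_n^2+\ell_0\|x_n\|\,\|x_{n+1}-x_n\|.$$

**Example 5.2** (monotone convergence). Let $\mathcal X=\mathcal V$ and $\mathcal W=\{(x,p):0\le x\le p\}$, so that $|x|=x$ for $x\ge0$. Let $L$ be $C^1$ and order convex on $[0,a]$, with $L(0)\ge0$ and $L'(0)\ge0$, and assume (3.6) and (3.7). Theorem 3.1 applies to $F=I-L$ with $L_0=L$. Here $d_n=x_n$, and (3.13) and (3.14) become

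$$L^n(0)\le x_n\le L(x_n)\le x_{n+1}\le b.$$

This is the familiar chain of the monotone theory; compare [4].
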